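# Finding Valid Adjustments with Minimal DAG Knowledge beyond Pre-treatment Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah, Shanmugam and Ahuja proved that a set of features satisfies the back-door criterion exactly when it passes an invariance test. Their theorem requires that all features be pre-treatment, that one parent of the treatment be known, and that the set omit this parent. We remove all three requirements. The causal graph may contain hidden confounders, mediators and effects of the outcome, and an expert may name any number of parents of the treatment, including none. A set is then valid in all, some or none of the graphs that agree with the expert and with the observed conditional independences. We determine which case holds, for every set, by inspecting two graphs built in polynomial time from the partial ancestral graph. If the expert also names descendants and non-descendants of the treatment, our criterion for "all" remains exact. So does our criterion for "none", provided the set omits a known parent; without such a condition the problem is NP-hard. The main tool is a characterization of the sets that are ancestral in some member of a Markov equivalence class.

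## 1 Introduction

Covariate adjustment removes confounding only when the covariates are chosen correctly. Graphical criteria settle the choice if the causal graph is known, but an expert can rarely supply more than a few facts about it.

Shah et al. (2022) showed how much one such fact can do. Suppose that the treatment $t$ has the outcome $y$ as its only child and that $y$ has no children. We call this the *pre-treatment assumption*. Let $x_t$ be a known parent of $t$, and let $e$ be an environment variable generated from $x_t$ and possibly $t$. Then a set $Z\not\ni x_t$ satisfies the back-door criterion if and only if $e\perp y\mid Z,t$.

The pre-treatment assumption is a statement about every feature. If it fails, the test may accept a set containing a mediator. Shah et al. leave open both the removal of this assumption and the treatment of further families of sets. We therefore ask: *in an arbitrary causal graph, exactly what do conditional independences and a few facts about the treatment reveal about the validity of a given set?*

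### 1.1 Our Contributions

Call a set *certified* if it is valid in every graph consistent with the independences and the expert, *refuted* if it is valid in none, and *undecided* otherwise.

1. We characterize the certified sets, for arbitrary lists of known parents, non-descendants and descendants of $t$ (Theorem 2).
2. We characterize the refuted sets when only parents are known. With the richer knowledge, we do so for all sets that omit a known parent (Theorem 3). The unrestricted problem is NP-hard (Theorem 4).
3. For sets that omit a known parent, both criteria consist of one invariance test and explicit side conditions (Corollary 1). The pre-treatment assumption makes the side conditions vacuous, which gives the theorem of Shah et al.
4. These results rest on Theorem 1. It implies that every set of vertices has a smallest ancestor set across a Markov equivalence class, and it constructs a graph attaining it.

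### 1.2 Outline

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 states the results, Section 5 turns them into algorithms, and Section 6 discusses their limits. The proofs are in the Appendix.

## 2 Related Work

### 2.1 Finding valid adjustment with global knowledge

For a known graph, Shpitser et al. (2010) characterize the valid sets. Maathuis and Colombo (2015) and Perković et al. (2018) treat whole Markov equivalence classes, and the latter criterion is complete. Perković et al. (2017) add expert knowledge but exclude hidden confounders.

### 2.2 Finding valid adjustment with local knowledge

Entner et al. (2013) introduced independence tests that prove a set valid under the pre-treatment assumption. Shah et al. (2022) obtained the converse from a known parent. Liu et al. (2026) drop the pre-treatment assumption and find a valid set by local search whenever the data alone identify one. Their method uses no expert knowledge.

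### 2.3 Expert knowledge under hidden confounding

Wang et al. (2023a) give complete orientation rules when all edge marks at a vertex are known. Wang et al. (2023b, 2024) use them to list possible causal effects. Venkateswaran and Perković (2024) study general knowledge about edge marks. Wang and Zhou (2026) prove that finding all implied marks is NP-hard, and give polynomial-time guarantees for knowledge consisting of tails or of marks at one vertex. These guarantees concern edge marks rather than the validity of a set.

## 3 Problem Formulation

**Notations.** We write $S+v$ for $S\cup\{v\}$ and $S-v$ for $S\setminus\{v\}$. The sets $\mathrm{An}_H(S)$ and $\mathrm{De}_H(v)$ of ancestors and descendants in $H$ include $S$ and $v$. A set $S$ is *ancestral* if $\mathrm{An}_H(S)=S$. The symbol $\perp$ denotes d-separation, and $*$ stands for any edge mark.

### 3.1 Semi-Markovian Model and Valid Adjustment

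A *graph* on the observed variables $V\ni t,y$ has directed and bi-directed edges and no directed cycle. A bi-directed edge represents a hidden common cause and may be parallel to a directed edge. The true graph is $G$. Candidate sets $Z$ are subsets of $V-t-y$.

**Definition 1** (Valid adjustment). $Z$ is *valid* in a graph $H$ if $\mathbb P(y\mid do(t))=\mathbb E_Z[\mathbb P(y\mid t,Z)]$ in every model on $H$ with a positive observed density. It is a *back-door set* if it contains no descendant of $t$ and blocks every path from $t$ to $y$ with an arrowhead at $t$.

Back-door sets are valid (Pearl, 1993).

### 3.2 Markov Equivalence

Let $[G]$ be the class of graphs with the same d-separations as $G$. The *maximal ancestral graph* $\mathrm{MAG}(H)$ joins $u$ and $v$ when no set separates them in $H$. This edge has a tail at $u$ if $u\in\mathrm{An}_H(v)$, and an arrowhead otherwise. A MAG is itself a graph, and $\mathrm{MAG}(H)$ has the same separations and ancestor relation as $H$ (Richardson and Spirtes, 2002).

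The *partial ancestral graph* $P$ displays the marks shared by all MAGs in $[G]$ and has circles elsewhere. Its edges are $\to$, $\leftrightarrow$, $\circ\!\!\to$ and $\circ\!\!-\!\!\circ$. Under faithfulness, $P$ can be learned from conditional independence tests (Zhang, 2008a).

A walk is *uncovered* if vertices two steps apart on it are distinct and non-adjacent. A path is *possibly directed* if no edge has an arrowhead at its earlier end. An edge $v\to a$ of a MAG is *visible* (Zhang, 2008b) if it has a *witness path*
$$x\mathrel{*\!\!\to}c_1\leftrightarrow\cdots\leftrightarrow c_k\leftrightarrow v,\qquad k\ge0,$$
where $x$ is not adjacent to $a$ and each $c_i$ is a parent of $a$. For $k=0$ the path is $x\mathrel{*\!\!\to}v$.

### 3.3 Expert Knowledge

**Assumption 1.** We are given sets $A\subseteq N\subseteq V-t-y$ and $E\subseteq V-t$, each possibly empty. In $G$, the members of $A$ are parents of $t$, those of $N$ are non-descendants of $t$, and those of $E$ are descendants of $t$.

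**Definition 2** (Status of a set). Let $\mathcal C$ consist of the graphs in $[G]$ that satisfy Assumption 1. A set is *certified* if it is valid in every member of $\mathcal C$, *refuted* if it is valid in none, and *undecided* otherwise.

The setting of Shah et al. is $A=\{x_t\}$, $N=V-t-y$, $E=\{y\}$. Knowing the parent and nothing else is $A=N=\{x_t\}$, $E=\varnothing$.

## 4 Main Results

**Pruning.** Call $v\in Z$ *redundant* if $v\perp t\mid Z-v$ or $v\perp y\mid (Z-v),t$. Delete redundant elements one at a time, in any order, until none remains, and call the result $Z^*$. This takes at most $|Z|(|Z|+1)$ tests.

**Proposition 1.** *For every $H\in[G]$, the set $Z$ is valid in $H$ if and only if $Z^*$ is a back-door set in $H$.*

Such deletions are classical (de Luna et al., 2011; Pearl and Paz, 2014), as is the agreement of minimal valid sets with minimal back-door sets (Textor and Liśkiewicz, 2011). Appendix B proves the form needed here. We can thus state the theorems for back-door sets and decide validity by applying them to $Z^*$.

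**Closure.** Declaring some variables unaffected by $t$ can force others to be unaffected too. The next definition captures this.

**Definition 3** (Closed set). A set $I\subseteq V$ is *closed* if $P$ contains neither of the following:

- **(C1)** an edge $v\to a$ with $v\notin I$ and $a\in I$;
- **(C2)** an uncovered walk $a,v_1,\dots,v_n,a'$ with $n\ge1$, $a,a'\in I$ and all $v_i\notin I$, on which every mark at every $v_i$ is a circle.

The set $\mathrm{cl}(X)$ is obtained from $X$ by adding such vertices $v$ or $v_i$ until it is closed.

The walks in (C2) are relatives of the unbridged paths of Wang et al. (2024). If all edges are $\circ\!\!-\!\!\circ$, closedness is the convexity in chordal graphs studied by Farber and Jamison (1986).

**Theorem 1.**

*(a) If $H\in[G]$, then every ancestral set of $H$ is closed, and $\mathrm{cl}(X)\subseteq\mathrm{An}_H(X)$ for all $X$.*

*(b) Let $I_1\subseteq\dots\subseteq I_r$ be closed, and let $\tau(v)$ count the sets $I_j$ that omit $v$. From $P$ one can compute in polynomial time a MAG $M(I_1,\dots,I_r)\in[G]$ in which every $I_j$ is ancestral and*
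$$u\leftrightarrow v\ \text{ with }\ \tau(u)\le\tau(v)\quad\Longrightarrow\quad\text{the arrowhead at $u$ appears in $P$.}\tag{1}$$

Hence $\mathrm{cl}(X)=\bigcap_{H\in[G]}\mathrm{An}_H(X)$, and a single graph attains this intersection. The proof is in Appendix D.

**Two test graphs.** Let $X\supseteq N$ with $t\notin\mathrm{cl}(X)$, and put $J=\mathrm{cl}(X+t)$. Let $D(X)$ consist of $t$ and the last vertices of all uncovered possibly directed paths in $P$ that start at $t$ and have their second vertex outside $J$.

**Proposition 2.** *The set $J-t$ is closed. If $M=M(J-t,J,\dots)$ for any chain beginning with these two sets, then $A$ consists of parents of $t$ in $M$, and $\mathrm{De}_M(t)=D(X)$ is disjoint from $X$. Every $H\in[G]$ with $X\cap\mathrm{De}_H(t)=\varnothing$ has $\mathrm{De}_H(t)\subseteq D(X)$.*

Since $t\notin\mathrm{An}_G(N)$, we may put $D=D(N)$. The sets $V\setminus D$ and $(V\setminus D)+t$ are ancestral in the graph of Proposition 2, so they are closed. Define
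$$M_{\rm all}=M\big(V\setminus D,\ (V\setminus D)+t\big).$$
Proposition 2 with $X=V\setminus D$ shows that $t$ has descendant set $D$ in $M_{\rm all}$. As $E\subseteq\mathrm{De}_G(t)\subseteq D$, we have $M_{\rm all}\in\mathcal C$.

If $t\notin\mathrm{cl}(N\cup Z)$, also define
$$M_Z=M\big(J-t,\ J,\ \mathrm{cl}(J+y)\big),\qquad J=\mathrm{cl}\big((N\cup Z)+t\big).$$

**Sufficient condition.** The first test graph yields the weakest sufficient condition that the available information supports (Appendix E).

**Theorem 2.** *Let Assumption 1 hold. Then $Z$ is a back-door set in every member of $\mathcal C$ if and only if*

1. *$Z$ is a back-door set in $M_{\rm all}$, and*
2. *in $M_{\rm all}$, every edge $t\to v$ with $v\in\mathrm{An}(y)$ is visible.*

**Necessary condition.** The second test graph yields the strongest necessary condition (Appendix F).

**Theorem 3.** *Let Assumption 1 hold, and suppose that $A\not\subseteq Z$ or $N\subseteq Z$. Then $Z$ is a back-door set in some member of $\mathcal C$ if and only if $t\notin\mathrm{cl}(N\cup Z)$, $E\subseteq D(N\cup Z)$, and $Z$ is a back-door set in $M_Z$.*

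If the expert names only parents, then $N=A$ and the hypothesis holds for every $Z$. In general, no polynomial-time criterion can dispense with it unless $\mathsf P=\mathsf{NP}$ (Appendix G).

**Theorem 4.** *Given $P,A,N,E$ with $\mathcal C\neq\varnothing$, it is NP-hard to decide whether $Z=\varnothing$ is valid in some member of $\mathcal C$, even if $A=\varnothing$ and $|N|=2$.*

**Equivalence.** Following Shah et al., add a childless vertex $e$ whose parents are some $x_t\in A$ and, optionally, $t$.

**Corollary 1.** *Let Assumption 1 hold and let $x_t\notin Z$.*

*(a) $Z$ is valid in $G$ if and only if $e\perp y\mid Z^*,t$ and $Z^*\cap\mathrm{De}_G(t)=\varnothing$.*

*(b) $Z$ is certified if and only if $e\perp y\mid Z^*,t$ and $Z^*\cap D=\varnothing$.*

*(c) $Z$ is not refuted if and only if $e\perp y\mid Z^*,t$, $\ t\notin\mathrm{cl}(N\cup Z^*)$, and $E\subseteq D(N\cup Z^*)$.*

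*The same statements hold for the back-door criterion, with $Z$ in place of $Z^*$.*

Under the pre-treatment assumption $D=\{t,y\}$ and $Z\subseteq N$, so only the invariance test remains. This is Corollary 1 of Shah et al.

**Remark 1.** Part (a) also holds if $x_t$ is merely an ancestor of $t$ with $x_t\not\perp t\mid Z^*$, by Lemma 2 below. A testable dependence thus replaces the requirement that the cause be direct.

**Corollary 2.** *If some set is certified, then no set is undecided.*

**Two illustrative examples.** In both, $A=N=\{x_t\}$ and $E=\varnothing$.

First let $G$ have edges $c\to x_t\to t\to m\to y$, $c\to y$ and $t\to y$. Here $D=\{t,m,y\}$. Both $\{c\}$ and $\{c,m\}$ pass the invariance test, and neither has a redundant element. The set $\{c\}$ is certified. The set $\{c,m\}$ is refuted, because the unshielded non-collider $x_t,t,m$ puts $t$ in $\mathrm{cl}(\{x_t,m\})$. The set $\{x_t\}$ is valid in $G$, so Corollary 2 certifies it.

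Next let $G$ have edges $x_t\to t\to m\to y$, $x_t\to m$ and $t\to y$. Reversing $t\to m$ gives another member of $\mathcal C$. The set $\{m\}$ is invalid in the first graph and valid in the second. So undecided sets exist, and no two-valued test can replace Corollary 1.

**Comparison with Perković et al. (2018) and Liu et al. (2026).** In the first example, $[G]$ contains the graph obtained by reversing $c\to x_t\to t$ and adding $t\leftrightarrow y$. No set is valid there, so no sound method using only the independences can return one. With one known parent, our criteria decide every set. With no knowledge at all, Theorem 2 and Proposition 1 certify the same sets as the criterion of Perković et al.

**Comparison with Wang et al. (2023b, 2024).** These methods enumerate the orientations of the marks at $t$, which can be exponentially many. They are guaranteed to recover one designated adjustment set for each MAG that has one. Theorem 3 decides whether a given set is valid in some graph, without enumeration.

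## 5 Algorithms

### 5.1 Classifying a Set

**Algorithm 1.** The input is $P,A,N,E,Z$.

1. Prune $Z$ to $Z^*$.
2. If $Z^*$ meets the conditions of Theorem 2, return *certified*.
3. If $A\subseteq Z^*$ and $N\not\subseteq Z^*$, return *not certified*.
4. Return *undecided* if $Z^*$ meets the conditions of Theorem 3, and *refuted* otherwise.

Step 3 never applies when only parents are known. Finding a walk of type (C2) is a reachability problem on ordered pairs of adjacent vertices. Visibility and d-separation are also reachability problems. The algorithm therefore runs in polynomial time.

### 5.2 Finding a Certified Set

No subset search is needed. Let $U=\mathrm{An}_{M_{\rm all}}(\{t,y\})\setminus(D+y)$. If some $Z$ is certified, then Lemma 3(c) gives $Z^*\subseteq U$, and Lemma 3(d) shows that $U$ is certified. It suffices to run Algorithm 1 on $U$.

## 6 Conclusion and Discussion

Given any list of parents of the treatment, two explicit graphs determine the status of every candidate set, with no assumption on which features precede the treatment.

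**Meaning of exactness.** The class $\mathcal C$ is defined by conditional independences. Other constraints on the distribution, or parametric assumptions, may settle sets that are undecided here.

**Cost.** The running times take $P$ as given. Learning $P$ needs a stronger faithfulness assumption than the test of Shah et al., and may take exponentially many tests. We have not studied finite samples, selection bias or multiple treatments.

## References

- T. Claassen and I. G. Bucur. Greedy equivalence search in the presence of latent confounders. *UAI*, 2022.
- X. de Luna, I. Waernbaum and T. Richardson. Covariate selection for the nonparametric estimation of an average treatment effect. *Biometrika*, 2011.
- G. A. Dirac. On rigid circuit graphs. *Abh. Math. Sem. Univ. Hamburg*, 1961.
- D. Entner, P. Hoyer and P. Spirtes. Data-driven covariate selection for nonparametric estimation of causal effects. *AISTATS*, 2013.
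- M. Farber and R. Jamison. Convexity in graphs and hypergraphs. *SIAM J. Algebraic Discrete Methods*, 1986.
- Z. Liu, Z. Li, F. Xie, Y. Zeng, H. Zhang and K. Zhang. Local covariate selection for average causal effect estimation without pretreatment and causal sufficiency assumptions. arXiv:2605.21548, 2026.
- M. Maathuis and D. Colombo. A generalized back-door criterion. *Ann. Statist.*, 2015.
- J. Pearl. Comment: graphical models, causality and intervention. *Statist. Sci.*, 1993.
- J. Pearl and A. Paz. Confounding equivalence in causal inference. *J. Causal Inference*, 2014.
- E. Perković, M. Kalisch and M. Maathuis. Interpreting and using CPDAGs with background knowledge. *UAI*, 2017.
- E. Perković, J. Textor, M. Kalisch and M. Maathuis. Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs. *JMLR*, 2018.
- T. Richardson and P. Spirtes. Ancestral graph Markov models. *Ann. Statist.*, 2002.
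- A. Shah, K. Shanmugam and K. Ahuja. Finding valid adjustments under non-ignorability with minimal DAG knowledge. *AISTATS*, 2022. arXiv:2106.11560.
- I. Shpitser, T. VanderWeele and J. Robins. On the validity of covariate adjustment for estimating causal effects. *UAI*, 2010.
- J. Textor and M. Liśkiewicz. Adjustment criteria in causal diagrams: an algorithmic perspective. *UAI*, 2011.
- A. Venkateswaran and E. Perković. Towards complete causal explanation with expert knowledge. arXiv:2407.07338, 2024.
- T.-Z. Wang, T. Qin and Z.-H. Zhou. Sound and complete causal identification with latent variables given local background knowledge. *Artificial Intelligence*, 2023a.
- T.-Z. Wang, T. Qin and Z.-H. Zhou. Estimating possible causal effects with latent variables via adjustment. *ICML*, 2023b.
- T.-Z. Wang, L. Tao and Z.-H. Zhou. New rules for causal identification with background knowledge. arXiv:2407.15259, 2024.
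- T.-Z. Wang and Z.-H. Zhou. Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476, 2026.
- J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 2008a.
- J. Zhang. Causal reasoning with ancestral graphs. *JMLR*, 2008b.
- J. Zhang and P. Spirtes. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *UAI*, 2005.

# Appendix

**Organization.** Appendix A lists the known facts we use. Appendices B and C prove Proposition 1 and several lemmas. Appendices D–G prove Theorems 1–4, together with Proposition 2 and the corollaries.

## A Review of d-separation and ancestral graphs

A walk between $u,v\notin S$ is *$S$-open* if its non-colliders lie outside $S$ and its colliders lie in $\mathrm{An}(S+u+v)$. It is *strictly* $S$-open if its colliders moreover lie in $S$. It is standard that $u\not\perp v\mid S$ is equivalent to the existence of either kind of walk, and that the walk may be taken to meet $u$ and $v$ only at its ends. Every vertex of an $S$-open walk lies in $\mathrm{An}(S+u+v)$.

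A *collider walk* is a walk whose interior vertices are all colliders. An *inducing path* is a collider path whose interior vertices are each an ancestor of one of its ends. A walk is *into* an end vertex if it has an arrowhead there. The *districts* of a graph are the components of its bi-directed part, and *spouses* are neighbors along bi-directed edges.

**(F1)** (Richardson and Spirtes, 2002.) Two vertices are adjacent in $\mathrm{MAG}(H)$ exactly when $H$ has an inducing path between them. A graph is a MAG exactly when no vertex is an ancestor of one of its spouses and no inducing path joins non-adjacent vertices. Given the first condition, such an inducing path would be entirely bi-directed. Non-adjacent vertices $u,v$ of a MAG are separated by $\mathrm{An}(\{u,v\})-u-v$. Equivalent MAGs have the same adjacencies and unshielded colliders.

**(F2)** (Zhang, 2008a, Lemma A.1.) If $u\mathrel{*\!\!\to}v\mathrel{\circ\!\!-\!\!*}w$ in $P$, then $u\mathrel{*\!\!\to}w$ in $P$.

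**(F3)** (Zhang, 2008a, Lemma 4.1 and Theorem 2.) The edges $\circ\!\!-\!\!\circ$ of $P$ form a chordal graph, the *circle graph*. Orient it acyclically without unshielded colliders, and turn each $\circ\!\!\to$ into $\to$. The result is a MAG in $[G]$.

**(F4)** (Zhang and Spirtes, 2005, Lemma 1.) Suppose an edge $v\to a$ of a MAG is invisible and is the only directed path from $v$ to $a$. Then replacing it by $v\leftrightarrow a$ gives an equivalent MAG. (The cited lemma asks for the same uniqueness, that parents of $v$ be parents of $a$, that spouses of $v$ be parents or spouses of $a$, and that no discriminating path for $v$ end in $a$. Our hypotheses imply these conditions.)

**(F5)** (Shpitser et al., 2010; Perković et al., 2018.) Let $R=(\mathrm{De}_H(t)\cap\mathrm{An}_H(y))-t$, and let $H'$ be $H$ without the directed edges from $t$ to $R$. Then $Z$ is valid in $H$ exactly when $Z$ contains no descendant of a vertex of $R$ and $t\perp y\mid Z$ in $H'$.

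We also use three well-known properties of separation.

**Lemma 1.** *Let $u,v,w$ be distinct vertices outside $S$.*

*(a) If $w\perp u\mid S$ or $w\perp v\mid S$, then $u\perp v\mid S$ is equivalent to $u\perp v\mid S+w$.*

*(b) If $u\perp v\mid S$ and $u\perp v\mid S+w$, then $w\perp u\mid S$ or $w\perp v\mid S$.*

*(c) If $u\perp v\mid S$, $\ u,v\notin S'$, and $S\cap\mathrm{An}(S'+u+v)\subseteq S'\subseteq\mathrm{An}(S+u+v)$, then $u\perp v\mid S'$.*

*Proof.* (a) A strictly open walk from $u$ to $v$, for either set, cannot meet $w$. Otherwise its segments up to the first $w$ and from the last $w$ would both be strictly $S$-open.

(b) Otherwise, join strictly $S$-open walks from $u$ to $w$ and from $w$ to $v$. The result is open given $S+w$ if $w$ is a collider on it, and given $S$ if not.

(c) Every $S'$-open walk is $S$-open. ∎

## B Anchors and the proof of Proposition 1

Let $H^f$ be $H$ with a new vertex $f$ and one new edge $f\to t$. This is the intervention vertex of Pearl (1993). Separations within $V$ are unchanged.

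A *back-door walk* to $w$ given $S$ is a strictly $S$-open walk from $t$ to $w$ that is into $t$ and never returns to $t$. Such a walk exists exactly when $f\not\perp w\mid S,t$ in $H^f$. To see this, prepend $f\to t$ in one direction, and cut at the last occurrence of $t$ in the other. In particular,
$$t\perp w\mid S\quad\Longrightarrow\quad f\perp w\mid S,t.\tag{2}$$

**Lemma 2.** *Let $Z\cap\mathrm{De}_H(t)=\varnothing$.*

*(a) $Z$ is a back-door set in $H$ if and only if $f\perp y\mid Z,t$.*

*(b) If $w\notin Z\cup\mathrm{De}_H(t)$, then $f\perp w\mid Z,t$ is equivalent to $t\perp w\mid Z$.*

*(c) Let $w\in\mathrm{An}_H(Z+t+y)$ lie outside $Z+t+y$, with $f\not\perp w\mid Z,t$. Then $Z$ is a back-door set in $H$ if and only if $w\perp y\mid Z,t$. This applies to every parent of $t$ outside $Z+y$.*

*Proof.* (a) Both statements say that $Z$ separates $t$ from $y$ once the directed edges out of $t$ are deleted.

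(b) A $Z$-open walk from $t$ to $w$ lies in $\mathrm{An}_H(Z+t+w)$, which contains no child of $t$. So the walk is into $t$.

(c) Fix a strictly $(Z+t)$-open walk $\pi$ from $f$ to $w$. Joining $\pi$ at $f$ to a strictly open walk from $f$ to $y$ connects $w$ to $y$, since $f$ is a non-collider. Conversely, join $\pi$ at $w$ to a strictly open walk from $w$ to $y$. The result is open, since $w$ lies outside $Z+t$ and inside $\mathrm{An}_H(Z+t+y)$. Now apply (a). ∎

The sufficiency in (c) is essentially the argument of Entner et al. (2013).

**Lemma 3.** *Let $H\in[G]$.*

*(a) Deleting a redundant element does not affect validity in $H$.*

*(b) A valid set containing no descendant of $t$ is a back-door set.*

*(c) A valid set with no redundant element is a back-door set contained in $\mathrm{An}_H(\{t,y\})$.*

*(d) If $Z$ is a back-door set in $H$ and $Z\subseteq U\subseteq\mathrm{An}_H(Z+t+y)\setminus(\mathrm{De}_H(t)+y)$, then $Z$ and $U$ are valid in the same members of $[G]$.*

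*Proof.* (a) Put $Z'=Z-v$. Under either independence defining redundancy, averaging $\mathbb P(y\mid t,Z',v)$ over $\mathbb P(v\mid Z')$ gives $\mathbb P(y\mid t,Z')$. So the two adjustment formulas agree.

(b) The separation in (F5) survives the deletion of the remaining edges out of $t$.

(c) Suppose $Z\not\subseteq\mathrm{An}_H(\{t,y\})$. Choose $v\in Z\setminus\mathrm{An}_H(\{t,y\})$ that is not an ancestor of $Z'=Z-v$. By (F5) and Lemma 1(c), both $Z$ and $Z'$ separate $t$ from $y$ in $H'$. Lemma 1(b) leaves two cases.

- *Case $v\perp t\mid Z'$ in $H'$.* A strictly $Z'$-open walk from $t$ to $v$ in $H$ that does not return to $t$ must start with $t\to m$ for some $m\in R$. Following its directed edges leads to a collider or to $v$, hence to a descendant of $m$ in $Z$. This contradicts (F5). So $v\perp t\mid Z'$ in $H$.
- *Case $v\perp y\mid Z'$ in $H'$.* Lemma 1(a) gives $v\perp y\mid Z',t$ in $H'$. A walk that is open given $Z'+t$ uses no edge out of $t$, so this separation holds in $H$.

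In both cases $v$ is redundant, a contradiction. Hence $Z\subseteq\mathrm{An}_H(\{t,y\})$. A descendant of $t$ in $Z$ would now lie in $R$, so there is none, and (b) applies.

(d) By Lemmas 1(c) and 2(a), all sets between $Z$ and $U$ are back-door sets in $H$. If $Z'$ and $Z'+w$ are two of them, Lemma 1(b) gives $w\perp y\mid Z',t$ or $w\perp f\mid Z',t$. By Lemma 2(b), $w$ is redundant in $Z'+w$. Apply (a) in each member of $[G]$. ∎

Proposition 1 follows from (a), (c) and the validity of back-door sets.

## C Three lemmas on collider paths

In Lemmas 4 and 5, $\pi$ is a path $x\mathrel{*\!\!\to}c_1\leftrightarrow\cdots\leftrightarrow c_k\leftrightarrow v$ in a MAG $M\in[G]$. We put $c_0=x$ and $c_{k+1}=v$.

**Lemma 4.** *Let $k\ge1$. Suppose that every arrowhead at $c_1,\dots,c_k$ on a bi-directed edge of $M$ appears in $P$. Then either $\pi$ is a collider path in $P$, or $x\leftrightarrow c_2$ in $M$.*

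*Proof.* If $\pi$ is not a collider path in $P$, then $x\to c_1$ in $M$ and this edge has a circle at $c_1$ in $P$. By (F2), $c_2\mathrel{*\!\!\to}x$. The edge $c_2\to x$ would make $c_2$ an ancestor of its spouse $c_1$. ∎

**Lemma 5.** *Let $v\to d$ in $M$, with $d$ not on $\pi$. Then either a final segment of $\pi$ is a witness path for $v\to d$, or there is a collider path from $x$ into $d$ with interior contained in $\{c_1,\dots,c_k\}$.*

*Proof.* If all of $c_0,\dots,c_k$ are parents of $d$, use $x\to d$. Otherwise let $c_j$ be the last that is not. If $c_j$ is not adjacent to $d$, the segment from $c_j$ is a witness path. If it is adjacent, then $c_j\mathrel{*\!\!\to}c_{j+1}\to d$ excludes $d\to c_j$. So $c_j\leftrightarrow d$, and $c_0,\dots,c_j,d$ is the required path. ∎

**Lemma 6.** *Let $t\in S$ and $x\notin S$. If $\mathrm{MAG}(H)$ has a collider walk from $x$ into $t$ with interior in $S$, then $f\not\perp x\mid S$ in $H^f$.*

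*Proof.* Replace each edge by an inducing path of $H$. An inducing path with a tail at one end makes that end an ancestor of the other, so every arrowhead is preserved. Appending $t\leftarrow f$ gives a collider walk with interior in $\mathrm{An}_H(S+x)$. ∎

## D Proofs of Theorem 1 and Proposition 2

### D.1 Proof of Theorem 1

For (a), note that $P$ displays all unshielded colliders. A walk of type (C2) therefore has no collider in $\mathrm{MAG}(H)$, so each $v_i$ is an ancestor of $a$ or $a'$. In (C1), $v$ is an ancestor of $a$. Both claims follow.

We prove (b) in three steps.

**Step 1: an auxiliary chordal graph.** For a closed set $I$, define an undirected graph $\Gamma_I$ on $V$. It joins all pairs in $I$. It joins $v,w\notin I$ if $v\mathrel{\circ\!\!-\!\!\circ}w$, and it joins $v\notin I$ to $w\in I$ if $v\mathrel{\circ\!\!-\!\!*}w$. We claim:

> (∗) Two $\Gamma_I$-neighbors $u,w$ of a vertex $v\notin I$ are adjacent in $\Gamma_I$ if and only if they are adjacent in $P$.

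If $u,w\in I$, they are adjacent in both graphs, by (C2) with $n=1$. Otherwise, say $u\notin I$, so that $u\mathrel{\circ\!\!-\!\!\circ}v$. Adjacency in $\Gamma_I$ then implies adjacency in $P$. Conversely, an edge of $P$ between $u$ and $w$ has no arrowhead at $u$, since (F2) would give $w\mathrel{*\!\!\to}v$. If $w\in I$, then (C1) excludes a tail at $u$, so the mark is a circle. If $w\notin I$, then by symmetry there is no arrowhead at $w$ either, so the edge is $\circ\!\!-\!\!\circ$. This proves (∗).

Suppose $\Gamma_I$ has a chordless cycle of length at least four. The cycle meets $I$ by (F3), and it meets $V\setminus I$ because $I$ is a clique. Take a maximal run of its vertices outside $I$, together with the two flanking vertices, which may coincide. By (∗), this is a walk of type (C2), a contradiction. So $\Gamma_I$ is chordal.

A non-complete chordal graph has two non-adjacent simplicial vertices (Dirac, 1961). By repeatedly removing a simplicial vertex outside $I$, we obtain an ordering of $\Gamma_I$ that begins with $I$ and in which the earlier neighbors of each vertex form a clique.

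**Step 2: a first MAG.** Put $I_0=\varnothing$. Define a total order $\prec$ on $V$ by increasing $\tau$, ordering the vertices with $\tau=j$ as in the ordering of $\Gamma_{I_j}$. The set
$$K(v)=\{w: v\mathrel{\circ\!\!-\!\!\circ}w,\ w\prec v\}\ \cup\ \{w: v\mathrel{\circ\!\!\to}w,\ \tau(w)<\tau(v)\}$$
consists of earlier neighbors of $v$ in $\Gamma_{I_{\tau(v)}}$. By (∗), it is a clique of $P$.

Orient the circle graph along $\prec$. Two parents of $v$ in this orientation lie in $K(v)$, so they are adjacent in $P$. By (∗) with $I=\varnothing$, they are adjacent in the circle graph. Now (F3) gives a MAG $L\in[G]$.

Call an edge $v\to a$ of $L$ *backward* if $\tau(v)>\tau(a)$. By (C1) and the choice of $\prec$, each backward edge is $v\mathrel{\circ\!\!\to}a$ in $P$. Define $M(I_1,\dots,I_r)$ by making all backward edges of $L$ bi-directed. This takes polynomial time, makes every $I_j$ ancestral, and satisfies (1). It remains to show that the result is a MAG in $[G]$.

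**Step 3: converting the backward edges.** For $I=I_r,\dots,I_1$ in turn, we convert one at a time the *crossing* edges, meaning the edges $v\to a$ with $v\notin I$ and $a\in I$. Suppose the current graph $M$ is a MAG in $[G]$. All edges converted so far had their tails outside $I$. Hence every arrowhead at a vertex of $I$ on a bi-directed edge of $M$ appears in $P$.

We claim that no crossing edge is visible. Otherwise, choose a crossing edge $v\to a$ and a witness path $x,c_1,\dots,c_k,v$ with $k$ as small as possible.

Suppose $k=0$. If the arrowhead of $x\mathrel{*\!\!\to}v$ appears in $P$, then $x$ is adjacent to $a$ by (F2). If it does not, then $x$ and $a$ both lie in the clique $K(v)$. Either way $x$ is adjacent to $a$, a contradiction.

Suppose $k\ge1$. Each edge $c_i\to a$ has a shorter witness path, so $c_i\in I$. By Lemma 4 and minimality, the witness path is a collider path in $P$. Let $S$ separate $x$ from $a$. It contains $c_1,\dots,c_k,v$, since the first of these outside $S$ would give an open path to $a$ in $M$.

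Now take any MAG in $[G]$. The path $x,c_1,\dots,c_k,a$ must be blocked by $S$, which forces $c_k\to a$. The path $x,c_1,\dots,c_k,v,a$ must also be blocked, which forces $v\to c_k$ or $v\to a$. So $v$ is an ancestor of $a$ in every MAG of $[G]$. This contradicts $v\mathrel{\circ\!\!\to}a$ and proves the claim.

Choose a crossing edge $v\to a$ for which the longest directed path from $v$ to $a$ is as short as possible. Any other directed path from $v$ to $a$ would contain a crossing edge with a smaller such length, so there is none. By (F4), converting $v\to a$ gives a MAG in $[G]$. Induction completes the proof. ∎

### D.2 Proof of Proposition 2

By Theorem 1, $\mathrm{cl}$ is monotone, so intersections of closed sets are closed. Choose $H_0\in[G]$ in which $\mathrm{cl}(X)$ is ancestral. Then $t$ has no child in $\mathrm{An}_{H_0}(X+t)$, so $\mathrm{An}_{H_0}(X+t)-t$ is ancestral and hence closed. Its intersection with $J$ is $J-t$.

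Let $H\in[G]$ satisfy $X\cap\mathrm{De}_H(t)=\varnothing$. Since $J\subseteq\mathrm{An}_H(X+t)$, no vertex of $J-t$ is a descendant of $t$. A shortest directed path from $t$ to a descendant in $\mathrm{MAG}(H)$ is uncovered, is possibly directed in $P$, and has its second vertex outside $J$. So $\mathrm{De}_H(t)\subseteq D(X)$.

This applies to $M$, in which $J-t\supseteq X$ is ancestral. Conversely, take a path as in the definition of $D(X)$. In $M$, its first edge has an arrowhead at the second vertex, because $J$ is ancestral. It has a tail at $t$, by (1). The path has no collider in $M$, since $P$ would display it. So the path is directed, and $\mathrm{De}_M(t)=D(X)$.

Finally, each $a\in A$ lies in $J-t$ and is joined to $t$ in $P$ with no arrowhead at $a$. The same use of (1) gives $a\to t$ in $M$. ∎

## E Proof of Theorem 2

Write $M=M_{\rm all}$. By (1), every arrowhead at a vertex outside $D$ on a bi-directed edge of $M$ appears in $P$.

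### E.1 The conditions are necessary

Condition 1 is necessary because $M\in\mathcal C$. Suppose that it holds and that $t\to v$ is an invisible edge with $v\in\mathrm{An}_M(y)$. As in Zhang (2008b), add a parallel edge $t\leftrightarrow v$.

Consider an inducing path from some $x$ that traverses the new edge from $t$ to $v$. If $x=t$, replace that edge by $t\to v$. Otherwise Lemma 5 replaces the segment from $x$ to $v$ by a collider path of $M$ into $v$. In both cases $M$ has an inducing path with the same ends.

The enlarged graph therefore has MAG $M$ and belongs to $\mathcal C$. In it, $Z$ fails to block $t\leftrightarrow v\to\cdots\to y$.

### E.2 The conditions are sufficient

Fix $H\in\mathcal C$. By Proposition 2, $\mathrm{De}_H(t)\subseteq D$, so $Z$ contains no descendant of $t$ in $H$. Unless stated otherwise, **separations involving $f$ refer to $H^f$, while edges, ancestors and districts refer to $M$.**

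Let $T$ be ancestral and let $u$ be a *sink* of $T$, that is, a member with no child in $T$. Call $(T,u)$ *bad* if $f\not\perp u\mid T-u$. Call a vertex $d$ *exposed* if $(\mathrm{An}(d),d)$ is bad. Districts "in $T$" are those of the subgraph induced on $T$.

**Claim 1.** *Let $u,u'$ be distinct sinks of $T$. If exactly one of $(T,u)$ and $(T-u',u)$ is bad, then $u'$ lies in the district of $u$ in $T$, and $(T-u,u')$ is bad.*

Put $S=T-u-u'$. Lemma 1(a) gives $u'\not\perp f\mid S$ and $u'\not\perp u\mid S$. An $S$-open walk that meets $u,u'$ only at its ends is a collider walk within $T$. Both ends are sinks, so all its edges are bi-directed.

**Claim 2.** *If $(T,u)$ is bad, then the district of $u$ in $T$ contains an exposed vertex.*

Induct on $|T|$. If $u$ is the only sink, then $T=\mathrm{An}(u)$ and $u$ is exposed. Otherwise take another sink $u'$. By Claim 1, either $(T-u',u)$ is bad, or $(T-u,u')$ is bad with $u'$ in the district of $u$. Apply the induction hypothesis.

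**Claim 3.** *An exposed vertex $d$ is $t$ or a child of $t$.*

If $d\notin D$, then $\mathrm{An}(d)$ avoids $D$ and so contains no descendant of $t$ in $H$. An open walk from $f$ to $d$ would have to contain $t$, so none exists. If $d\in D-t$ is not a child of $t$, then it is not adjacent to $t$. Hence $t\perp d\mid\mathrm{An}(d)-t-d$, and (2) shows that $d$ is not exposed.

Call a witness path *clean* if its interior avoids $D$.

**Claim 4.** *If $t\to v$ has a clean witness path, then $v$ is not exposed.*

Choose a counterexample $v$, with clean witness path $\pi=(x,c_1,\dots,c_k,t)$, so that $T_0=\mathrm{An}(\{x,v\})$ is smallest and, subject to this, $k$ is smallest. Put $S=T_0-x-v$. Then $x\perp v\mid S$, and so
$$\text{no collider walk within $T_0$ joins $x$ to $v$.}\tag{3}$$

By Lemma 4 and minimality, $\pi$ is a collider path in $P$, and hence in $\mathrm{MAG}(H)$. The neighbor of $t$ on $\pi$ is a parent or spouse of $t$ in $M$, so it lies outside $D$. Thus $\pi$ is also into $t$ in $\mathrm{MAG}(H)$. Lemma 6 gives $f\not\perp x\mid S$. It follows that
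$$f\perp v\mid S,\tag{4}$$
since otherwise two strictly open walks joined at $f$ would connect $x$ to $v$.

If $x\in\mathrm{An}(v)$, then (4) and Lemma 1(a) give $f\perp v\mid S+x$, so $v$ is not exposed. Hence $x\notin\mathrm{An}(v)$. Also $v\notin\mathrm{An}(x)$, because $x$ has an edge into a parent of $v$. So $x$ and $v$ are both sinks of $T_0$.

By (4), $(T_0-x,v)$ is not bad, whereas $(\mathrm{An}(v),v)$ is. Pass from $T_0-x$ to $\mathrm{An}(v)$ by deleting sinks other than $v$. At a step where badness changes, Claims 1 and 2 produce an exposed vertex $d\in S$ in the district of $v$ in $T_0$.

If $d=t$, then $\pi$ followed by a bi-directed path to $v$ violates (3). So $t\to d$, by Claim 3. The vertex $d$ is not on $\pi$, because $d\in D$ and $d\ne x$. Apply Lemma 5. Its second alternative again violates (3). So a final segment of $\pi$, starting at some $x'$, is a clean witness path for $t\to d$. But $\mathrm{An}(\{x',d\})\subseteq T_0-v$, contrary to the choice of $T_0$. This proves Claim 4.

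**Conclusion.** Put $T=\mathrm{An}(Z+t+y)$. If $y\notin D$, then $T$ contains no child of $t$, so condition 1 gives $t\perp y\mid Z$. By (2) and Lemma 2(a), $Z$ is a back-door set in $H$.

Suppose $y\in D$. Put $U=T\setminus D$, and list $(T\cap D)-t$ in topological order as $m_1,\dots,m_s$. Each $m_i$ has a directed path to $y$ within $D-t$.

The district of $t$ in $T$ contains no $m_i$. Otherwise, follow $f\to t$ by a bi-directed path to $m_i$ and then by a directed path to $y$. This walk would be $(Z+t)$-open in $M^f$, contrary to condition 1.

By condition 2, every edge $t\to m_i$ has a witness path. Its interior lies in the district of $t$ in $T$, so the path is clean. By Claims 3 and 4, no vertex of $T-t$ is exposed. Claim 2, applied to the ancestral sets $U\cup\{t,m_1,\dots,m_i\}$, now gives
$$f\perp m_i\mid U,t,m_1,\dots,m_{i-1}\qquad(1\le i\le s).$$
Contraction and decomposition yield $f\perp y\mid U,t$, so $U$ is a back-door set in $H$. Lemma 3(d), applied in $M$, shows that $Z$ is valid in $H$. By Lemma 3(b), it is a back-door set there. ∎

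## F Proofs of Theorem 3 and the corollaries

**Proof of Theorem 3.** If the three conditions hold, then $M_Z\in\mathcal C$ by Proposition 2, and we are done.

Conversely, let $Z$ be a back-door set in $H\in\mathcal C$. Then $t\notin\mathrm{An}_H(N\cup Z)$, so $t\notin\mathrm{cl}(N\cup Z)$. Write $M=M_Z$. Proposition 2 gives
$$E\subseteq\mathrm{De}_H(t)\subseteq D(N\cup Z)=\mathrm{De}_M(t),$$
and the last set avoids $Z$. It remains to show that $Z$ is a back-door set in $M$.

*Case $A\not\subseteq Z$.* Take $a\in A\setminus Z$. It is a parent of $t$ in both graphs. By Lemma 2(c), in each of them $Z$ is a back-door set exactly when $a\perp y\mid Z,t$.

*Case $N\subseteq Z$.* By Theorem 1,
$$\mathrm{An}_M(Z+t+y)\subseteq\mathrm{cl}(J+y)\subseteq\mathrm{An}_H(Z+t+y).\tag{5}$$
Suppose $M$ has a back-door walk to $y$ given $Z$. Let $w$ be its first vertex after $t$ that lies outside $Z$. The initial segment $\pi$ from $t$ to $w$ is a collider walk with interior in $Z$. We claim that $f\not\perp w\mid Z,t$ in $H^f$.

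If $w\notin\mathrm{De}_H(t)$, this follows from $t\not\perp w\mid Z$ and Lemma 2(b). Otherwise $w\in\mathrm{De}_M(t)$. Then in $M$ the vertex $w$ is neither a spouse of $t$ nor a parent of a vertex in $Z+t$. So $\pi$ is bi-directed and has non-empty interior. As $Z\subseteq J-t$, property (1) makes $\pi$ a collider walk in $P$, hence in $\mathrm{MAG}(H)$. There it is into $t$, because $Z\cap\mathrm{De}_H(t)=\varnothing$. Lemma 6 proves the claim.

If $w=y$, the claim contradicts Lemma 2(a) in $H$. If $w\ne y$, the rest of the walk shows $w\not\perp y\mid Z,t$, and (5) gives $w\in\mathrm{An}_H(Z+t+y)$. This contradicts Lemma 2(c) in $H$. ∎

**Proof of Corollary 1.** Let $x_t\notin Z$. Given $Z+t$, an open path from $e$ must begin with $e\leftarrow x_t$, and no open path passes through $e$. So $e\perp y\mid Z,t$ is equivalent to $x_t\perp y\mid Z,t$. By Lemma 2(c), $Z$ is a back-door set in $H\in\mathcal C$ exactly when this separation holds and $Z\cap\mathrm{De}_H(t)=\varnothing$.

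This gives the back-door version of (a). That of (b) follows because $D$ is the largest descendant set of $t$ in $\mathcal C$. That of (c) follows from Theorem 3. Apply these to $Z^*$ and use Proposition 1. ∎

**Proof of Corollary 2.** Let $Z_0$ be certified and let $Z$ be valid in some $H\in\mathcal C$. By Lemma 3(c), $Z^*$ and $Z_0^*$ are back-door sets in $H$ contained in $\mathrm{An}_H(\{t,y\})$. By Lemma 3(d), each is valid in the same members of $[G]$ as $Z^*\cup Z_0^*$. So $Z$ is certified. ∎

## G Proof of Theorem 4

We reduce from 3-SAT. The four-cycles in the construction are unbridged paths in the sense of Wang et al. (2024). Wang and Zhou (2026) use the same device in their hardness proof for edge marks.

**The instance.** Take vertices $t,w,n,y$, vertices $g_\ell,s_\ell,p_\ell,q_\ell$ for each of the two literals $\ell$ of each variable, and a vertex $k_C$ for each clause $C$. Write $\bar\ell$ for the negation of $\ell$. The graph $M_0$ has the following edges:

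- $t\leftrightarrow w$, $\ n\leftrightarrow y$, and $s_\ell\leftrightarrow s_{\ell'}$ for all $\ell\ne\ell'$;
- $t\to s_\ell$, $\ w\to s_\ell$ and $w\to g_\ell\to s_\ell$;
- $s_\ell\to p_\ell\to n$, $\ s_\ell\to q_\ell\to y$, and $s_\ell\to k_C$ for $\ell\in C$;
- a directed edge from each of $t,w,g_\ell,s_\ell$ to each of $n,y$;
- *free* directed edges, one between $g_\ell$ and $g_{\bar\ell}$ and one between $p_\ell$ and $q_\ell$.

No vertex is an ancestor of a spouse and all districts are cliques, so $M_0$ is a MAG by (F1). Either direction of a free edge can be made bi-directed by (F4), so these directions do not affect the equivalence class. Let $P$ represent this class. It can be computed from $M_0$ in polynomial time (Claassen and Bucur, 2022). Set $A=\varnothing$, $N=\{w,n\}$ and $E=\{k_C: C\text{ a clause}\}$.

**A valid empty set gives an assignment.** Let $\varnothing$ be valid in $H\in\mathcal C$. It is a back-door set by Lemma 3(b). We work in $\mathrm{MAG}(H)$, and call $\ell$ *true* if $t\to s_\ell$. Each clause has a true literal, because $k_C$ is a descendant of $t$.

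Let $\ell$ be true. The unshielded non-collider $t,s_\ell,p_\ell$ gives $s_\ell\to p_\ell$. Since $n\in N$, the edge between $n$ and $p_\ell$ is into $p_\ell$. The two unshielded non-colliders on $n,p_\ell,q_\ell,y$ then give $p_\ell\to q_\ell\to y$. So $s_\ell\in\mathrm{An}(y)$.

Suppose both $\ell$ and $\bar\ell$ are true. The path $s_\ell,g_\ell,g_{\bar\ell},s_{\bar\ell}$ has no collider, so $g_\ell\in\mathrm{An}(y)$. The unshielded non-collider $t,w,g_\ell$ gives $w\in\mathrm{An}(\{t,y\})$. But $w\in N$ is adjacent to both $t$ and $y$, so Lemma 2(b,c) shows that $\varnothing$ is not a back-door set. Hence the true literals are consistent, and the formula is satisfiable.

**An assignment gives a valid empty set.** Fix a satisfying assignment. For each true $\ell$, direct the free edges as $g_\ell\to g_{\bar\ell}$, $p_\ell\to q_\ell$ and $q_{\bar\ell}\to p_{\bar\ell}$. Then make the following edges bi-directed, one at a time.

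1. For each true $\ell$: first $g_\ell\to s_\ell$, then $w\to s_\ell$, then $t\to s_{\bar\ell}$.
2. All edges $u\to n$ with $u\in\mathrm{De}(t)$, in reverse topological order of $u$.
3. All edges $u\to y$ with $u\in\mathrm{De}(w)$, in reverse topological order of $u$.

When it is converted, each edge is the only directed path between its ends. To apply (F4), we check that it is also invisible.

In step 1, the only edge into $g_\ell$ is $w\to g_\ell$, and $w$ is adjacent to $s_\ell$. The vertices $t,w$ have no parents, and their spouses lie in the clique formed by $t$, $w$ and the $s$-vertices. No $s$-vertex is a parent of another. A witness path for either of the other two edges would thus stay in this clique, which is impossible.

In step 2, a witness path must start at some $q_\ell$ or $k_C$, as all other vertices are adjacent to $n$. Its second vertex is therefore $y$, or $p_\ell$ with $\ell$ false. The former is not a parent of $n$. The latter is not $u$ and has no spouse. So there is no witness path. Step 3 is symmetric, exchanging $n$ with $y$, $p$ with $q$, $t$ with $w$, and true with false.

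The final graph is thus equivalent to $M_0$. In it, the descendants of $t$ are $t$, $y$, all $k_C$, and the vertices $s_\ell,p_\ell,q_\ell$ with $\ell$ true. So it belongs to $\mathcal C$. The vertex $t$ has no parent, and none of its spouses is an ancestor of $t$ or $y$. Hence $\varnothing$ is a back-door set.

Finally, $\mathcal C\neq\varnothing$ for every formula: direct every edge $p_\ell\to q_\ell$ and perform step 2 alone. ∎
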